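# COMPRESSING THE INTEGER EQUAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much of a network must be retained in order to decide whether it has an integer equal flow. Let $K$ be the number of pairs of arcs required to carry equal flow, and let $W$ be the sum of their capacities. A randomized polynomial time procedure reduces the feasibility question to $O(W^2\log W)$ bits, however large the network may be. Unless NP ⊆ coNP/poly, no such procedure achieves $K^cW^{2-\varepsilon}$ bits for any constants $c$ and $\varepsilon>0$. In particular, there is then no kernel of size polynomial in $K$. With arc costs, we obtain $O(W^2(B+1)\log(nW))$ bits, where $n$ is the number of arcs and $B$ is the gap between the budget and a Lagrangean bound with integer multipliers. Two unconditional results also separate capacity from the number of pairs. The hardest set of zero-one vectors in dimension $d$ requires paired capacity $2^{d/2}$, to within a factor $O(d)$. Yet every such set can be represented with $O(d\log d)$ pairs.

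## KEY WORDS

Equal Flow Problem, Networks With Side Constraints, Integer Programming, Kernelization

## I. INTRODUCTION

This paper studies the information that must pass between the two parts of an equal flow problem. One part is a pure network, which may be very large. The other is a list of $K$ pairs of arcs whose flows must agree. Ali, Kennington, and Shetty [1] keep these parts separate. Their master procedures work with $K$ variables and learn about the network by solving pure network problems.

Scheduling applications call for integer flows, and the problem is then NP-hard. We ask how much a master must be told about the network in this case. We allow the master unlimited computation, but the network must be processed in polynomial time. The answer is governed by the capacity of the pairs rather than by their number.

### 1.1 Problem Description

Let $A$ be the node-arc incidence matrix of a network with $n$ arcs. Problem P1 asks whether some integer vector $x$ satisfies

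$$Ax=b,\qquad x_k=x_{K+k}\quad(k=1,\dots,K),\qquad 0\le x\le u .$$

Problem P2 adds a budget constraint $cx\le z$. All data are integers written in binary, and $\sigma$ denotes the length of the input. Without loss of generality, $u_k=u_{K+k}\ge1$ for each pair. The *paired capacity* is

$$W=u_1+\dots+u_K .$$

The capacities of the unpaired arcs are unrestricted. Logarithms are to base 2 and are taken to be at least 1.

A *compression* is a randomized polynomial time algorithm that maps an instance to a string, together with a fixed rule that reads "yes" or "no" from the string. The answer must be correct with probability at least 2/3. No time limit is imposed on the rule. A *kernel* is the special case in which the string is itself an instance of the problem.

### 1.2 Survey of Related Literature

In 1974, Sahni [13] proved that integer flows with equality constraints are NP-hard to find. In 1978, Itai [8] showed that such constraints can express general linear programs. His reduction copies each variable into every row in which it appears, so the number of equalities grows with the number of nonzero coefficients.

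In 2009, Meyers and Schulz [12] showed that the integer problem is effectively inapproximable even for pairs, and is polynomially solvable for fixed $K$. A recent algorithm for mixed integer programming [16] solves it in time $2^{O(K)}\sigma^{O(1)}$, which yields a kernel of size $2^{O(K)}$. We know of no earlier study of compression for this problem.

The closest upper bounds are due to Kratsch and Wahlström [9, 10], who compress the connectivity among a set of terminals by means of matroids. Applied to P1, their representation has size roughly cubic in $W$. Wahlström [15] compresses a cycle problem by eliminating the nonterminal part of a random matrix. Section IV adapts these techniques.

For lower bounds we use the framework of Dell and van Melkebeek [4] and Drucker [5]. Arranging many biclique problems in a square table is an idea of Dell and Marx [3]. Krauthgamer and Rika [11] showed that a network with few terminals can hold exponentially much information in its cut values. Their bound concerns all cut values at once, rather than a single yes-or-no question.

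### 1.3 Objective of the Investigation

Our aim is to find the exact exponent of $W$ in the size of a compression of P1. We prove the following.

1. Unless NP ⊆ coNP/poly, P1 has no compression to $(K+\log\sigma)^cW^{2-\varepsilon}$ bits (Proposition 5).
2. P1 has a compression to $O(W^2\log W)$ bits. A similar bound for P2 carries an additional factor for the gap between the budget and a Lagrangean bound (Proposition 9).
3. The paired capacity needed to represent the hardest subset of $\{0,1\}^d$ is $\Omega(2^{d/2}/d)$ and $O(d\,2^{d/2})$ (Proposition 10).
4. Any system of linear inequalities in $d$ zero-one variables can be represented with $O(d\log\log M+\log M)$ pairs, where $M$ bounds the sum of the absolute values of its integer coefficients (Proposition 13).

Two constructions carry most of the novelty. The first selects one of $R^2$ table entries using paired capacity nearly linear in $R$ and a number of pairs polylogarithmic in $R$. The second lets many zero-one variables share the same chains of doubling constraints.

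## II. PRELIMINARY RESULTS

We rely on two published results. A *formula of size $s$* is a 3-CNF formula with $s$ variables and $s$ clauses. Any 3-CNF formula can be padded to this form.

**Proposition 1** (Drucker [5], see also Dell [2]; Dell and van Melkebeek [4])

Consider the problem of deciding whether at least one of $t$ given formulas of size $s$ is satisfiable. If, for some $\delta>0$, it has a compression to $t^{1-\delta}s^{O(1)}$ bits, then NP ⊆ coNP/poly. The same conclusion holds if a deterministic polynomial time procedure can decide it by conversing with a master of unlimited power, who does not see the input, while sending the master that many bits in total.

**Proposition 2** (Kratsch and Wahlström [10])

Let $P$ and $Q$ be sets of at most $r$ vertices in a digraph. There is a set $Z$ of $O(r^3)$ vertices which, for all $P'\subseteq P$ and $Q'\subseteq Q$, contains a minimum set of vertices meeting every path from $P'$ to $Q'$. Such a $Z$ can be found in randomized polynomial time with failure probability at most 1/10.

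Our constructions are easier to describe by equations than by arcs. A *side system* consists of integer variables $v$ with bounds $0\le v\le u_v$, and of equations with integer right-hand sides in which every term is $+v$ or $-v$. A variable may occur several times in one equation. Such terms may also be added to the conservation equations of a pure network, where they act as variable supplies or demands. The following translation is standard in spirit (compare [8, 12]).

**Proposition 3**

A pure network with a side system can be converted in polynomial time into an equivalent instance of P1. The instance has one pair for each term. The pair for a term $\pm v$ has capacity $u_v$ and carries flow $v$.

**Proof**

Create a node for each equation of the side system, with its right-hand side as requirement. Add a root whose requirement makes all requirements sum to zero. Conservation at the root then follows from conservation elsewhere.

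Represent a term $+v$ by a path of two arcs from its node to the root, and a term $-v$ by such a path in the opposite direction. Give both arcs capacity $u_v$. Order the paths belonging to $v$ cyclically, and pair the second arc of each with the first arc of the next. These pairs are disjoint, and they force all paths belonging to $v$ to carry a common value. ∎

Inequalities are handled by slack variables, and variables with negative lower bounds by translation. The equation $v'=\mu v$, for a positive integer $\mu$, takes $O(\log\mu)$ terms. Following the binary digits of $\mu$, we use equations of the form $v_{j+1}=v_j+v_j$ or $v_{j+1}=v_j+v_j+v$. If $v$ is a zero-one variable, the bounds grow geometrically, so this chain has paired capacity $O(\mu)$.

## III. THE LOWER BOUND

In this section we place a square table of problems in a single network and use a few pairs to select one entry.

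Write $[s]=\{1,\dots,s\}$. A *choice problem* of size $s$ is a set $C\subseteq([s]\times[3])^2$. A *solution* consists of maps $\varphi,\psi:[s]\to[3]$ such that

$$\big((i,\varphi(i)),(j,\psi(j))\big)\in C\qquad\text{for all } i,j\in[s].$$

A formula of size $s$ gives a choice problem as follows. On the left, $(i,1)$ sets variable $i$ to true, while $(i,2)$ and $(i,3)$ set it to false. On the right, $(j,o)$ names literal $o$ of clause $j$. A combination belongs to $C$ unless the setting falsifies the literal. The formula is satisfiable exactly when $C$ has a solution.

**Proposition 4**

Let $q\ge1$ and $R=2^q$. Let choice problems $C_{\alpha\beta}$ of size $s$ be given for all $\alpha,\beta\in\{0,1\}^q$. In polynomial time one can construct an instance of P1 with

$$K=O\big((q+s)^2\big),\qquad W=O\big((q+s)s^2R\big).$$

Its first $2q$ pairs have capacity one, and it has a solution with flows $(\alpha,\beta)$ on these pairs if and only if $C_{\alpha\beta}$ has a solution.

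**Proof**

Create a *left node* $(\alpha,i,o)$ for each $\alpha\in\{0,1\}^q$, $i\in[s]$, and $o\in[3]$. We call the following sets of left nodes *lines*:

i) for each position $r\in[q]$ and digit $v\in\{0,1\}$, the $3sR/2$ nodes with $\alpha_r=v$;

ii) for each $(i,o)$, the $R$ nodes with these last two coordinates.

Every left node lies on exactly $q+1$ lines.

Give each line $\Lambda$ a zero-one variable $e_\Lambda$, and call the line *active* if $e_\Lambda=1$. The side system requires exactly one active line of type (i) for each $r$, and exactly one of type (ii) for each $i$. The active lines thus specify an address $\alpha$ and a map $\varphi$. Call the $s$ nodes $(\alpha,i,\varphi(i))$ *selected*. They are precisely the left nodes all of whose lines are active.

For each line $\Lambda$, add a node with variable supply $s|\Lambda|e_\Lambda$, and join it to each member of $\Lambda$ by an arc of capacity $s$. An active line therefore delivers exactly $s$ units to each member, and an inactive line delivers nothing. Whatever the selection, the total supply is

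$$\Sigma=s\,(3qsR/2+sR).$$

Add a collector node with demand $\Sigma-s^2$, and join every left node to it by an arc of capacity $sq$.

Build the right side as a mirror image, with its own variables, all arcs reversed, and supplies and demands interchanged. Its active lines specify $\beta$ and $\psi$. Finally, for all addresses $\alpha',\beta'$ and each $((i,o),(j,o'))\in C_{\alpha'\beta'}$, add a *table arc* of capacity one from left node $(\alpha',i,o)$ to right node $(\beta',j,o')$.

Consider a feasible flow. By the demand of the collector, the table arcs carry exactly $s^2$ units. A selected left node receives $s(q+1)$ units and can pass at most $sq$ to the collector, so it sends at least $s$ units over table arcs. There are $s$ such nodes. Hence all flow on table arcs leaves selected left nodes. By symmetry, all of it enters selected right nodes. At most $s^2$ table arcs can join these two sets, so all of them must be present. Thus $(\varphi,\psi)$ solves $C_{\alpha\beta}$.

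Conversely, suppose $(\varphi,\psi)$ solves $C_{\alpha\beta}$. Activate the corresponding lines and send one unit over each of these $s^2$ table arcs. Every left node then has at most $sq$ units remaining, which it sends to the collector. The right side is treated symmetrically.

Only the side system needs pairs. There are $O(q+s)$ lines. Each needs one chain, having $O(q+\log s)$ terms and paired capacity $O(s^2R)$. Proposition 3 gives the stated bounds. We list first one pair for each variable $e_\Lambda$ of type (i) with digit 1. ∎

**Proposition 5**

Let $c$ and $\varepsilon>0$ be constants. Unless NP ⊆ coNP/poly,

i) P1 has no compression to $(K+\log\sigma)^cW^{2-\varepsilon}$ bits, and

ii) P1 restricted to pairs of capacity one has no compression to $K^{2-\varepsilon}(\log\sigma)^c$ bits.

**Proof**

We may assume $\varepsilon\le1$. Given $t$ formulas of size $s$, repeat some of them so that $t=R^2$ with $R=2^q$. This multiplies $t$ by at most four. Proposition 4 gives an instance that is feasible exactly when one of the formulas is satisfiable, and that has $\log\sigma=O(q+\log s)$. A compression as in (i) would reduce it to

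$$(q+s)^{O(1)}R^{2-\varepsilon}\le t^{1-\varepsilon/4}s^{O(1)}$$

bits. Proposition 1 now applies.

For (ii), replace each pair of capacity $u_k$ by $u_k$ pairs of parallel unit arcs. Feasibility is unchanged. The new instance has $W$ pairs and still has polynomial size, so the same calculation applies. ∎

By the second part of Proposition 1, the same bounds hold for the total number of bits that a deterministic polynomial time procedure sends to a master. They therefore cover decomposition schemes in which the master adaptively requests pure network problems and receives their values and subgradients.

## IV. THE UPPER BOUND

We now show that the exponent two is attained. As in [1], define

$$g(y)=\min\{cx: Ax=b,\ 0\le x\le u,\ x_k=x_{K+k}=y_k\text{ for all }k\},$$

$$h(w)=\min\Big\{cx+\sum_{k=1}^K w_k(x_k-x_{K+k}): Ax=b,\ 0\le x\le u\Big\}.$$

An infeasible problem has value $+\infty$. Throughout, $y$ is an integer vector with $0\le y_k\le u_k$. Pure network problems have integer optima, so P2 asks whether $g(y)\le z$ for some $y$.

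Fix integer multipliers $w$, regarded as part of the input; $w=0$ is permitted. Set $B=z-h(w)$. If $B<0$, the answer is no, so assume $B\ge0$. For P1 we take $c=0$, $w=0$, and $z=B=0$.

Let $x^0$ be an integer optimum for $h(w)$. There are integer node potentials under which every arc of the residual network at $x^0$ has nonnegative reduced cost. We split the residual arcs into unit arcs.

- A paired arc $e$ gives $u_e-x^0_e$ forward and $x^0_e$ backward unit arcs. Let $J$ be the set of all of these, so that $|J|=2W$.
- An unpaired residual arc of capacity $\rho$ gives $\min(\rho,2W)$ unit arcs. Let $I$ be the set of all of these.

For a given $y$, form $J(y)\subseteq J$ by taking, for each arc $e$ of pair $k$, the first $|y_k-x^0_e|$ unit arcs in the direction that moves $x^0_e$ to $y_k$.

Let $H$ be the digraph with vertex set $I\cup J$ and an arc $e\to f$ whenever the head of $e$ is the tail of $f$. It has at most $4nW$ vertices. The *weight* $\bar c_e$ of a vertex is its reduced cost. A *cover* of $J'\subseteq J$ is a family of vertex-disjoint directed cycles of $H$ that contains every vertex of $J'$ and no other vertex of $J$. Let $\gamma(J')$ be the least total weight of a cover, or $+\infty$ if there is none.

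**Proposition 6**

For every $y$, $\;g(y)=h(w)+\gamma(J(y))$.

**Proof**

The vertices of a cover of $J(y)$ form a circulation in the residual network. Adding it to $x^0$ gives a flow within the bounds that carries $y_k$ on both arcs of pair $k$. The multiplier terms vanish on this flow, so its cost is $h(w)$ plus the weight of the cover.

Conversely, let the integer flow $x$ attain $g(y)$. Decompose $x-x^0$ into simple residual cycles, each carrying one unit and agreeing in sign with $x-x^0$. Discard the cycles that contain no paired arc. This does not increase the cost. At most $2W$ cycles remain, and each uses a residual arc at most once. We may therefore assign distinct unit arcs to them, using exactly $J(y)$ from $J$. The result is a cover of weight at most $g(y)-h(w)$. ∎

For P1, the digraph can first be made small. This is the bypassing argument of [10].

**Proposition 7**

In randomized polynomial time, with failure probability at most 1/10, one can replace $H$ by a digraph on $J$ and $O(W^3)$ vertices of $I$ in which the same subsets of $J$ have covers.

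**Proof**

Split each $e\in J$ into $e^+$, which keeps the outgoing arcs, and $e^-$, which keeps the incoming arcs. A set $J'$ has a cover exactly when there are $|J'|$ vertex-disjoint paths from $J'^+$ to $J'^-$.

Apply Proposition 2 with $P=J^+$ and $Q=J^-$. Delete $I\setminus Z$, and join one remaining vertex to another whenever a path led from the first to the second with its interior in $I\setminus Z$.

A set of remaining vertices separates $J'^+$ from $J'^-$ in the new digraph if and only if it did so in the old one. Some minimum separator of the old digraph lies in $Z$, so the minimum size of a separator is unchanged. By Menger's theorem, so is the maximum number of disjoint paths. Finally, identify $e^+$ with $e^-$ again, retaining any loops. ∎

For a matrix $Y$, we write $Y[V,V']$ for the submatrix with rows $V$ and columns $V'$, and $Y[V]$ for $Y[V,V]$. An empty determinant equals 1.

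**ALG 1 COMPRESSION ALGORITHM**

*Step 0 (Initialization)*

Solve the pure network problem defining $h(w)$, and construct $H$. For P1, reduce $H$ by Proposition 7. Let $N=|I|+|J|$ for the resulting digraph, and choose a prime $p$ with $20N\le p\le40N$.

*Step 1 (Form a Random Matrix)*

Work in the ring $\mathbb F_p[\tau]/(\tau^{B+1})$. For each arc $e\to f$ of $H$, draw $\xi_{ef}\in\mathbb F_p$ uniformly and independently, and set $X_{ef}\leftarrow\xi_{ef}\tau^{\bar c_e}$. All other entries of $X$ are zero. Obtain $Y$ from $X$ by adding 1 to each diagonal entry indexed by $I$.

*Step 2 (Eliminate the Network)*

If $Y[I]$ is singular at $\tau=0$, output "no". Otherwise $Y[I]$ is invertible over the ring. Set

$$S\leftarrow Y[J]-Y[J,I]\,Y[I]^{-1}\,Y[I,J].$$

*Step 3 (Output)*

Output $p$, $B$, $S$, and the values $u_e$ and $x^0_e$ on the paired arcs.

The output *accepts* $y$ if $\det S[J(y)]\ne0$. The output "no" accepts nothing. The reading rule answers yes if some $y$ is accepted.

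**Proposition 8**

Suppose that the reduction in Step 0, if used, succeeds. Then every accepted $y$ satisfies $g(y)\le z$. Each fixed $y$ with $g(y)\le z$ is accepted with probability at least 9/10.

**Proof**

First regard $\tau$ and the $\xi_{ef}$ as indeterminates. Expanding along the added diagonal entries gives

$$\det Y[I\cup J']=\sum_{J'\subseteq V\subseteq I\cup J'}\det X[V].\tag{1}$$

The nonzero terms on the right correspond to the covers of $J'$. A cover of weight $\omega$ contributes $\pm\tau^\omega$ times the product of the $\xi_{ef}$ over its arcs. Distinct covers give distinct monomials. Hence the lowest power of $\tau$ in (1) is $\tau^{\gamma(J')}$, and its coefficient is a nonzero polynomial over $\mathbb F_p$ of degree at most $N$. If there is no cover, (1) vanishes identically.

After the random substitution, whenever $Y[I]$ is invertible we have

$$\det Y[I\cup J']=\det Y[I]\cdot\det S[J'].\tag{2}$$

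If $g(y)>z$, then $\gamma(J(y))>B$ by Proposition 6. The left side of (2), with $J'=J(y)$, is then zero in our ring, so $y$ is not accepted.

If $g(y)\le z$, then $\gamma(J(y))\le B$. By (2), $y$ is accepted unless one of two nonzero polynomials vanishes: the lowest coefficient in (1) for $J'=J(y)$, or the coefficient of $\tau^0$ for $J'=\emptyset$. By the Schwartz–Zippel lemma [14], this has probability at most $2N/p\le1/10$. ∎

**Proposition 9**

P1 has a compression to $O(W^2\log W)$ bits. P2 has a compression to $O(W^2(B+1)\log(nW))$ bits.

**Proof**

If $W$ or $B$ exceeds $\sigma$, output the instance itself. Otherwise ALG 1 runs in polynomial time. A yes-instance needs only one accepted vector, so by Propositions 7 and 8 the error probability is at most 1/5.

The matrix $S$ has $4W^2$ entries of $O((B+1)\log N)$ bits each. Here $N=O(W^3)$ for P1 and $N\le4nW$ for P2. The rest of the output fits within the same bound. ∎

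The saving over the cubic bound of [9] arises because only one minor has to survive the random substitution.

## V. ZERO-ONE PROGRAMS

An instance of P1 *represents* a set $F\subseteq\{0,1\}^d$ if $F$ is the set of flow vectors on its first $d$ pairs, taken over all solutions. We assume $d\ge2$. The results of this section need no complexity assumption.

### 5.1 The Capacity Required

**Proposition 10**

Every $F\subseteq\{0,1\}^d$ can be represented with $W=O(d\,2^{d/2})$. Some $F$ requires $W=\Omega(2^{d/2}/d)$, whatever the size of the network.

**Proof**

For the first statement we may assume $d=2q$, appending a free coordinate if necessary. Apply Proposition 4 with $s=1$. Let $C_{\alpha\beta}$ contain every combination if $(\alpha,\beta)\in F$, and none otherwise.

For the second, suppose that every $F$ is represented with paired capacity at most $W_0$. Given a nonempty $F$, fix such an instance and a successful reduction in Step 0. For each member of $F$, fix one feasible $y$ that extends it.

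Perform Steps 1 to 3 independently $d$ times. By Proposition 8, the probability that some fixed $y$ is rejected every time is at most $2^d10^{-d}<1$, and no infeasible $y$ is ever accepted. Hence some list of $d$ outputs determines $F$, as the set of the first $d$ coordinates of accepted vectors.

There are $2^{2^d}-1$ nonempty sets, so $dW_0^2\log W_0=\Omega(2^d)$. The bound follows. ∎

Since a pair can be split into unit pairs, the same bounds hold for the number of pairs when each has capacity one.

### 5.2 The Pairs Required

With large capacities, far fewer pairs suffice. The main task is to let each zero-one variable switch a flow of size $M$. A separate doubling chain for each variable takes about $d\log M$ pairs in total. Instead, we encode a block of variables in two numbers, multiply only these two, and recover the whole block at the larger scale.

The encoding uses a deformed cube all of whose vertices survive a projection onto the plane. Such cubes are due to Goldfarb [7], and sparse versions appear in [6]. We include the short proof for the version we need.

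**Proposition 11**

Let $Q$ be the set of real vectors $(t_0,\dots,t_r)$ with $t_0=0$ and $|t_{j+1}|\le t_j+2^j$ for $0\le j<r$. Suppose that $t\in Q$ satisfies all these inequalities with equality. If $t'\in Q$ satisfies

$$t'_r=t_r\qquad\text{and}\qquad\sum_{j<r}2^jt'_j=\sum_{j<r}2^jt_j,$$

then $t'=t$.

**Proof**

Every point of $Q$ satisfies

$$\sum_{j<r}\big[(t_j+2^j)^2-t_{j+1}^2\big]=2\sum_{j<r}2^jt_j+\sum_{j<r}4^j-t_r^2 ,$$

and each term on the left is nonnegative. The right side is the same for $t$ and $t'$, and it is zero for $t$. Hence $t'$ also satisfies all the inequalities with equality. The recursion $t'_j=|t'_{j+1}|-2^j$ now determines $t'$ from $t'_r$. ∎

Let $a_1,\dots,a_d$ be zero-one variables. The *literals* are $a_j$ and $\bar a_j=1-a_j$. A *gate system of strength* $\mu$ is a side system that contains these variables and a variable $G(\ell)$ for each literal $\ell$, and that has two properties:

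i) it has a solution for every $a\in\{0,1\}^d$;

ii) in every solution, $G(\ell)=0$ if $\ell=0$, and $G(\ell)\ge\mu$ if $\ell=1$.

**Proposition 12**

Let $D$ and $L$ be positive integers. A gate system of strength $2^{D+1}$ can be extended to one of strength $2^{L+1}$ by adding $O(d+L\lceil d/D\rceil)$ terms.

**Proof**

Divide the variables into $\lceil d/D\rceil$ blocks of size at most $D$. Consider one block, renumbered $a_0,\dots,a_{r-1}$. Put $t_0=0$ and impose, for $0\le j<r$,

$$0\le t_j+2^j+t_{j+1}\le G(a_j),\qquad 0\le t_j+2^j-t_{j+1}\le G(\bar a_j).\tag{3}$$

These constraints force $t_{j+1}=t_j+2^j$ if $a_j=1$, and $t_{j+1}=-(t_j+2^j)$ if $a_j=0$. By induction, $|t_j|\le2^j-1$. Thus the middle expression in (3) is zero for the false literal, and lies between 2 and $2^{j+2}\le2^{D+1}$ for the true literal. It follows that (3) has exactly one solution, and that this solution meets the hypothesis of Proposition 11.

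Next put $T_0=0$ and impose

$$G'(a_j)=T_j+2^{L+j}+T_{j+1}\ge0,\qquad G'(\bar a_j)=T_j+2^{L+j}-T_{j+1}\ge0,$$

$$T_r=2^Lt_r,\qquad\sum_{j<r}2^jT_j=2^L\sum_{j<r}2^jt_j .$$

The integer vector $T=2^Lt$ satisfies these constraints. By Proposition 11, applied with $t'=2^{-L}T$, no other vector does. Hence $G'$ is $2^L$ times the corresponding middle expression in (3), and so has strength $2^{L+1}$.

The constants $2^j$ and $2^{L+j}$ are right-hand sides and require no terms. The two weighted sums take $O(r)$ terms by Horner's rule. The two multiplications by $2^L$ take $O(L)$ terms. Every new variable may be bounded in absolute value by $2^{O(D+L)}$ plus the largest bound on the old variables $G$. Summing over the blocks gives the count. ∎

**Proposition 13**

Consider any number of linear inequalities in $d$ zero-one variables, with integer data. Let $M\ge4$ bound the sum of the absolute values of the coefficients, and put $\lambda=\min(d,\log M)$. In polynomial time one can construct an instance of P1 that represents the solution set and has

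$$K=O(d\log\lambda+\log M).$$

In particular, every subset of $\{0,1\}^d$ can be represented with $O(d\log d)$ pairs.

**Proof**

The equations $G(\ell)=4\ell$ form a gate system with $D=1$. As long as $D<\lambda$, apply Proposition 12 with $L=2D$ and replace $D$ by $2D$. There are $O(\log\lambda)$ such stages. Each adds $O(d)$ terms, because $D<d$.

If now $D\ge\log M$, the strength is at least $M$. Otherwise $\lambda=d\le D$. In that case apply Proposition 12 once more, with a single block and $L=\lceil\log M\rceil$. This adds $O(d+\log M)$ terms and gives strength at least $M$.

By complementing variables, write inequality $i$ as $\sum_\ell m_{i\ell}\,\ell\ge\theta_i$ with all $m_{i\ell}\ge0$. Create a node with demand $\max(\theta_i,0)$ for each inequality. For each literal, create a node with variable supply $f_\ell$, where $0\le f_\ell\le M$ and $f_\ell\le G(\ell)$. Join node $\ell$ to node $i$ by an unpaired arc of capacity $m_{i\ell}$.

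A false literal supplies nothing. A true literal can supply any amount up to the total capacity of its arcs. The demands can therefore be met exactly when all the inequalities hold. This part adds $O(d)$ terms, and Proposition 3 completes the construction.

For an arbitrary $F\subseteq\{0,1\}^d$, exclude each point outside $F$ by one inequality with coefficients $\pm1$. We may then take $M=d\,2^d$. ∎

## VI. SUMMARY AND CONCLUSIONS

We have shown that the feasibility of an integer equal flow problem can be recorded, with bounded error, in $O(W^2\log W)$ bits. The record is obtained from one pure network problem, a reduction of the residual network, and one matrix elimination. Unless NP ⊆ coNP/poly, the exponent two cannot be lowered, even if the size may also grow as an arbitrary polynomial in the number of pairs.

The same square law governs, unconditionally, the capacity needed to represent sets of zero-one vectors. The number of pairs behaves differently. A zero-one program needs only slightly more than a constant number of pairs per variable, plus a term logarithmic in the sum of its coefficients, because the unpaired arcs can hold all of its constraints.

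We have not shown that the dependence on $B$ in Proposition 9, or the factor $\log\lambda$ in Proposition 13, is necessary. No computational testing was undertaken.
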